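# Finite-memory best-response learning of a unique Nash equilibrium is intractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider players who remember $K$ periods, iterate best-response reasoning at most $n$ times, and use only actions that they remember or can justify in this way. Fujiwara-Greve and Nielsen showed that such players can miss a unique and strict Nash equilibrium. We ask how much memory a given game requires, and how long learning takes when that memory is available. Our main result is that, for every constant $\Gamma$, it is PSPACE-hard to distinguish two cases. In the first, a simple random best-response process with memory $K$ learns the equilibrium from every initial state. In the second, from 99% of the initial action profiles, no such players reach it even with memory $\Gamma K$ and $K^\Gamma$ iterations. We also construct $N\times N$ games that are learned with memory $K$, but only after $N^{\Omega(K)}$ periods from 99% of the initial profiles. Here $K$ is at most a small fixed power of $N$, and raising memory and iterations to that power does not remove the bound. Both results hold for explicitly given symmetric zero-sum games whose unique equilibrium is strict.

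**Keywords** Algorithm · Learning · Nash equilibrium · Bounded memory · PSPACE · Pebble game

## Introduction

Two questions motivate this paper. The first is whether one can tell that given algorithms are adequate for a given game. When the Nash equilibrium is unique and strict, best-responding players with a long enough memory eventually play it (Hurkens [18]; see also Young [23]). On the other hand, Fujiwara-Greve and Nielsen [12] fix the memory and the number of iterations of reasoning, and then build such a game in which play never leaves a long cycle. A designer who must install finite algorithms would like to know on which side of the line a game falls. Failing that, she would like a rough estimate of the memory needed, so that she can add a safety margin.

Proposition 1 shows that no constant margin makes this problem tractable. The required memory is PSPACE-hard to approximate within any constant factor. Hence, unless NP = PSPACE, neither success nor failure can be characterized by short, efficiently checkable certificates such as a cycle or a potential function. In contrast, the minimal curb sets of a two-player game, which govern learning with long memory, can be computed in polynomial time (Benisch et al. [6]).

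The second question is whether sufficient memory brings learning within a reasonable time. Proposition 2 shows that the fastest route to the equilibrium of an $N\times N$ game can take $N^{\Omega(K)}$ periods with memory $K$, for $K$ up to a small power of $N$. This is optimal up to the constant in the exponent.

Both results concern players who never experiment. Subject to that restriction, the lower bounds allow the players to know the whole game, to coordinate, and to compute without limit. The games are zero-sum, so fictitious play with unlimited memory converges in them (Robinson [21]), and their equilibrium can be read off the payoff table.

Earlier negative results have other sources. Communication bounds rest on private payoffs (e.g., Hart and Mansour [15] and Babichenko and Rubinstein [2]). PSPACE-hardness is known for best-response dynamics in succinctly described many-player games (Fabrikant and Papadimitriou [11]) and for the equilibrium selected by particular path-following methods (Goldberg et al. [14]). Undecidability is known for the replicator dynamic (Andrade et al. [1]), even with a unique and strict equilibrium (Hirota [17]). Our bounds hold for all justified behavior at once, in a two-player game whose payoff table is the input.

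Our method is to view learning as a pebble game. The number of pebbles needed on a graph is PSPACE-hard to compute (Gilbert et al. [13]) and to approximate additively (Chan et al. [9] and Demaine and Liu [10]). A factor close to 2 is PSPACE-hard for the related problem of set cover reconfiguration (Hirahara and Ohsaka [16]). We reach every constant factor in the richer pebble game that beliefs permit, by a self-contained argument.

## Basic model

### Nash equilibrium

Let $G=(A_1,A_2,u_1,u_2)$ be a two-player game with $N$ actions for each player, and let $\Delta(X)$ denote the probability distributions on a finite set $X$. For $X\subset A_j$, write $BR_i(X)$ for the set of pure actions of player $i$ that are best responses to some belief in $\Delta(X)$. A Nash equilibrium is *strict* if each player's strategy is her only best response. Uniqueness always refers to all equilibria, pure or mixed. The game is *symmetric zero-sum* if $A_1=A_2$ and each player receives $u(a,a')=-u(a',a)$ when she plays $a$ against $a'$. In computational statements, payoffs are integers written in binary.

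### Motivating example

Table 1 shows part of the payoffs of player 1.

**Table 1** An action with two prerequisites

| Player 1\2 | a | b |
|---|---|---|
| A | 3 | 0 |
| B | 0 | 3 |
| C | 2 | 2 |

Action C is optimal only for beliefs that give weight to both a and b. A player who best responds to what she remembers therefore needs a and b in memory together. Suppose that a and b have prerequisites of their own. Then a must be kept while the players work toward b. If there is no room for it, it must be forgotten and obtained again later. Memory thus serves as the work space of a computation, and a shortage of space is paid for in time.

### Dynamic model

The game is played in periods $t=1,2,\ldots$. With memory $K$, the *history* $h_t$ consists of the last $\min\{K,t-1\}$ action profiles. Let $A_i|_h$ be the set of actions of player $i$ in $h$, and define
$$J_i^0(h)=A_i|_h,\qquad J_i^k(h)=J_i^{k-1}(h)\cup BR_i\big(J_j^{k-1}(h)\big)\quad(j\ne i).$$

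**Definition 1** A *$(K,n)$-path* is a sequence of action profiles with $a_i(t)\in J_i^n(h_t)$ for both players and all $t\ge2$. The initial profile is unrestricted.

### Behavior rules

Every $n$-sophisticated learning mechanism of [12] with memory $K$ generates $(K,n)$-paths, whatever meta-rule it uses. Our lower bounds apply to all such paths. For positive statements we use a much plainer process, which has no inertia and needs no knowledge of the opponent's payoffs.

**Definition 2** (Hurkens [18]) In the *Hurkens process* with memory $K$, each player $i$ independently draws an action from $BR_i(A_j|_h)$. Every element has a positive probability that depends only on $h$. The process *learns* a strict equilibrium if, from every initial history, that equilibrium is almost surely played in all sufficiently late periods.

This is a 2-sophisticated mechanism in the sense of [12], and it generates $(K,1)$-paths.

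**Remark 1** Suppose the equilibrium is unique and strict. The sets $J_i^k(h)$ stop growing within $2N$ iterations. They then form a curb set (Basu and Weibull [5]), which contains the equilibrium. Thus $2N$ iterations always suffice, and a negative result must restrict $n$.

**Remark 2** The sets $J_i^n(h)$ can be computed in polynomial time by linear programming, and there are $O(N^{2K})$ histories. If some $(K,n)$-path from a given profile reaches the equilibrium, then one does so in $O(N^{2K})$ periods. For $K\le N$, the existence of such a path is a reachability problem in PSPACE.

### Derivation systems

The next definition makes the example precise.

**Definition 3** A *derivation system* has a finite set $V$ of *tokens*, some of which are *free*, and a *goal* $g\notin V$, which is not free. Each non-free $v\in V\cup\{g\}$ has an integer matrix $M_v$ with columns indexed by $V$. We call $v$ *derivable from* $S\subset V$ if it is free or if $M_vy\ge0$ for some $y\in\Delta(S)$.

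A *derivation* from $S_0$ is a sequence $S_0,\ldots,S_T\subset V$ such that $g$ is derivable from $S_T$, and each $S_t\setminus S_{t-1}$ is either empty or a single token derivable from $S_{t-1}$. Its *length* is $T$ and its *space* is $\max_t|S_t|$.

## Impossibility of learning

**Proposition 1** *Fix an integer $\Gamma\ge2$. Given a symmetric zero-sum game whose unique Nash equilibrium is strict, and an integer $K\le N$, it is PSPACE-hard to distinguish the following cases.*

- *(Yes) The Hurkens process with memory $K$ learns the equilibrium.*
- *(No) For at least 99% of the initial action profiles, no $(\Gamma K,K^\Gamma)$-path contains an equilibrium action.*

Fix $n\ge1$, and consider the least memory with which some path of $n$ iterations reaches the equilibrium from each initial profile. Taking $\Gamma\ge n$ shows that this number is PSPACE-hard to approximate within any constant factor. The same holds for the least memory with which the Hurkens process learns. By Remark 2, the exact decision problem for paths is PSPACE-complete.

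**Proposition 2** *For all integers $U\ge K\ge10$ there is a symmetric zero-sum game with $N=O(U^8)$ actions, whose unique Nash equilibrium is strict, such that*

1. *the Hurkens process with memory $K$ learns the equilibrium;*
2. *for at least 99% of the initial action profiles, no $(U,U)$-path contains an equilibrium action before period $U^{K/6}$.*

The bound is $N^{\Omega(K)}$, to be compared with $O(N^{2K})$ in Remark 2. For $K=U$ it is at least $2^{\Omega(N^{1/8})}$.

We first embed derivation systems in games, and then construct a hard system for each proposition.

### From derivations to games

The embedding borrows from [12] the device of a long cycle with an exit action that narrow beliefs cannot justify.

**Lemma 1** *Given a derivation system whose matrices have $\rho$ rows in total, and an integer $U\ge2$, one can construct a symmetric zero-sum game with $O(U^2(U|V|+\rho))$ actions, in time polynomial in $U$ and the size of the system. All but a fraction $2/|V|$ of the actions are designated as ordinary, and the following hold.*

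*(a) The unique Nash equilibrium is a strict equilibrium $(e,e)$, and $e$ is not ordinary.*

*(b) If there is a derivation from $\emptyset$ with space at most $p$, where $p\ge1$, then the Hurkens process learns $(e,e)$ for every $K\ge2p+4$.*

*(c) Let $K,n\le U$. Suppose a $(K,n)$-path starts with two ordinary actions and contains a non-ordinary action in period $T$. Then there is a derivation from a set of at most two tokens, with space at most $2K+1$ and length at most $2T$.*

**Proof** *Strict inequalities.* For nonempty $S$, the number $\max_{y\in\Delta(S)}\min_k(M_vy)_k$ is the value of an integer matrix game. By Cramer's rule it is either nonnegative or at most $-\tau$, for a rational $\tau>0$ with polynomially many digits that does not depend on $S$ or $v$. Add $\tau/2$ to every entry of every $M_v$, and rescale the entries into $[-1,1]$. Derivability is unchanged, and whenever a non-free $v$ is derivable from $S$, some $y\in\Delta(S)$ now has $M_vy>0$.

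*Labels.* We use the following labels, with a successor map "next" on all of them except $g$.

- A *tour* $t_1,\ldots,t_{2|V|+2}$, on which next is the cyclic shift. It is split into consecutive pairs $(t_v,t'_v)$, one for each $v\in V\cup\{g\}$.
- *Stages* $v^0,\ldots,v^U$ for each token $v$, with $\mathrm{next}(v^s)=v^{\min\{s+1,U\}}$. The stage $v^U$ is *ripe*.
- A null label $\bot$ with $\mathrm{next}(\bot)=\bot$, and the label $g$.

For a distribution $\pi$ on labels, put $y(\pi)=(\pi(v^U))_{v\in V}$. The *tests* of a non-free $v$ are the function $\sum_{v'}y(\pi)_{v'}-1/10$ and the coordinates of $M_vy(\pi)$. They are affine in $\pi$ and take values in $[-1,1]$. If they are all nonnegative, then $v$ is derivable from the support of $y(\pi)$.

*Moves.* Table 2 defines a set $B$ of *moves*. Each move $b$ has a label $\nu(b)$ and a score $s(b,\pi)$ that is affine in $\pi$.

**Table 2** Moves

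| Move $b$ | Label $\nu(b)$ | Score $s(b,\pi)$ |
|---|---|---|
| idle | $\bot$ | $1/2$ |
| reset | $t_1$ | $0$ |
| advance$_a$, for a label $a\ne g$ | $\mathrm{next}(a)$ | $\pi(a)$ |
| derive$_v$, for $v\in V\cup\{g\}$ | $v^0$, or $g$ if $v=g$ | $0.9\,(\pi(t_v)+\pi(t'_v))$ |
| object$_{v,\lambda}$, for a test $\lambda$ of $v$ | $\bot$ | $s(\text{derive}_v,\pi)-\lambda(\pi)/100$ |

Identify a label $a$ with the point mass on it, and let $w(b,a)=s(b,a)+2\cdot\mathbf 1[a\ne\bot]$. Then
$$0\le w(b,\bot)\le w(b,a)\le3\qquad\text{for all }b\text{ and }a.\tag{1}$$

*Payoffs.* Put $L=2U^2$, $m=L+1$ and $H=7L^2$. The actions are $e$ and the pairs $(b,z)\in B\times\mathbb Z_m$. We call $z$ the *position* of the action. An action is ordinary unless it is $e$ or has label $g$. The non-ordinary fraction is $(m+1)/(m|B|+1)\le2/|V|$. Define
$$\theta\big((b,z),(b',z')\big)=\begin{cases}H+w(b,\nu(b'))&\text{if }z=z'+1,\\ 3&\text{if }z=z'+3\text{ and }b=\text{reset},\\ 0&\text{otherwise.}\end{cases}$$
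Let $\theta(e,a')$ be $H+4$ if $a'$ has label $g$, and $1$ if $a'$ is ordinary. Let $\theta(a,e)=0$ for all $a$. The payoff is $u(a,a')=\theta(a,a')-\theta(a',a)$, multiplied at the end by a common denominator.

*Proof of (a).* Against $e$, the action $e$ earns $0$ and every other action earns less. So $(e,e)$ is strict. Equilibria of a zero-sum game are interchangeable, so every equilibrium strategy is a best response to $e$ and therefore equals $e$.

*Proof of (b).* Suppose a belief is concentrated on ordinary actions at one position $z$ and has label distribution $\pi$. Actions at $z+1$ earn at least $H$, and all others earn at most $3$. The best responses are therefore the actions $(b,z+1)$ whose move has the highest score. We use three kinds of belief, each with a unique best response.

1. A point mass on label $a$ at position $z$ yields $(\text{advance}_a,z+1)$. Its score is $1$, and the others are at most $0.91$.
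2. Let $v$ be non-free, with $M_vy>0$. At position $z$, put weight $0.4$ on each of $t_v,t'_v$, and spread $0.2$ over ripe labels according to $y$. This yields $(\text{derive}_v,z+1)$. Its score is $0.72$, its objections score less, and all other scores are at most $1/2$. For a free $v$, weight $1/2$ on each of $t_v,t'_v$ has the same effect.
3. Weight $2/3$ on an ordinary action at position $z$ and $1/3$ on one at position $z-2$ yields $(\text{reset},z+1)$. Relative to another move at $z+1$, reset gains $1$ and loses at most $2/3$. It earns at least $2H/3$, while other positions and $e$ earn at most $(H+3)/3$.

The process is a finite Markov chain, and the history consisting only of $(e,e)$ is absorbing. It suffices to show that this history is reachable from any other.

The unique best response to a non-ordinary action is $e$. So once a player uses a non-ordinary action, her opponent can play $e$ in the next period, and she can play $e$ in the period after that. From then on both can always play $e$, because $K\ge2$. It is thus enough to reach a non-ordinary action.

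We divide time into rounds, in which the players take turns as the *writer*. The player who is not writing chooses any admissible action. Round 0 is the last action of player 2, which we may assume is ordinary, at some position $z$. Everything written in round $r$ will have position $z+r$.

Rounds 1, 2 and 3 last one period each. In rounds 1 and 2 the writer advances the action of the previous round. In round 3 she resets, using rounds 2 and 0, and so writes $t_1$. All later rounds have $p+2$ periods, called *slots*. In round 4 the writer first resets, using rounds 3 and 1. She then fills the other slots with $t_2$ by advancing round 3.

From then on the writer always remembers the opponent's whole previous round, since $K\ge2(p+2)$. By default she advances each slot of that round. The first two slots then run through all consecutive pairs of the tour. The other $p$ slots store the current set $S$ of the derivation. A slot that holds a stage of a token becomes ripe and stays ripe.

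To add a token $v$, wait for a round in which all of $S$ is ripe and the first two slots show $t_v,t'_v$. In the next round, play derive$_v$ in a storage slot whose old content is not needed for the new set. Following the derivation in this way, the players eventually play derive$_g$, which is not ordinary.

*Proof of (c).* Let $\sigma$ be a belief on ordinary actions that occupy at most $L$ positions, and let $\sigma[z]$ be its mass at position $z$. Some position has mass at least $1/L$. Since $m$ is odd, the $L+1$ positions obtained from it by steps of 2 are distinct, so one of them has mass zero. Hence $\sigma[z-1]-\sigma[z+1]\ge1/L^2$ for some $z$. Every action at that $z$ earns at least $H/L^2-3=4$.

The action $e$ earns $1$, and an action $(b,z)$ with $\sigma[z-1]=0$ earns at most $3$. So every best response to $\sigma$ is a pair $(b,z)$ with $\sigma[z-1]>0$.

Take such a best response with $b\ne$ reset, and let $\pi$ be the label distribution of $\sigma$ conditional on position $z-1$. For any move $b^\circ$ with label $\bot$, the payoff of $(b,z)$ minus that of $(b^\circ,z)$ equals
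$$\sigma[z-1]\big(s(b,\pi)-s(b^\circ,\pi)\big)-\sum_{b'}\sigma(b',z+1)\big(w(b',\nu(b))-w(b',\bot)\big).$$
The sum is nonnegative by (1), so $s(b,\pi)\ge s(b^\circ,\pi)$. Comparing $b$ with idle and with the objections gives two conclusions.

- If $b=\text{advance}_a$, then label $a$ occurs in the support of $\sigma$.
- If $b=\text{derive}_v$, then $v$ is derivable from the tokens whose ripe stage occurs in the support of $\sigma$.

Now let $h$ be a history of ordinary actions, and let $S(h)$ be the set of tokens with some stage in $h$. Then $|S(h)|\le2K$. Suppose $g$ is not derivable from $S(h)$. Let $X^0$ be the set of actions of both players in $h$, and let $X^k=X^{k-1}\cup BR(X^{k-1})$. Then $J_i^k(h)\subset X^k$. We claim, for $k\le U$, that

- all actions in $X^k$ are ordinary;
- each position in $X^k$ lies at most $k$ steps after a position in $X^0$;
- if label $v^s$ occurs in $X^k$, then either $v\in S(h)$, or $s<k$ and $v$ is derivable from $S(h)$.

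This is clear for $k=0$. If it holds for $k-1$, then $X^{k-1}$ occupies at most $2Kk\le L$ positions, and its ripe labels all belong to tokens in $S(h)$. The conclusions above then give the claim for $k$.

So as long as $g$ is not derivable from $S(h_t)$, period $t$ produces two ordinary actions. It adds at most two tokens to $S(h_t)$, each derivable from $S(h_t)$. It follows that $g$ is derivable from $S(h_t)$ for some $t\le T$. Stop at the first such $t$ and insert the new tokens one at a time. This is the required derivation. □

### Slow learning

The system used here is a layered graph of the kind introduced for time–space trade-offs by Carlson and Savage [8] and Lengauer and Tarjan [19]. We include the short argument.

**Proof of Proposition 2** Put $k=\lfloor K/2\rfloor-4$, $P=2U+2$ and $\omega=P^2$. The tokens are the triples $(\ell,j,i)$ with $1\le\ell\le k$ and $1\le j,i\le\omega$. Those with the same $(\ell,j)$ form a *chain* in layer $\ell$.

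The prerequisites of $(\ell,j,i)$ are $(\ell,j,i-1)$ if $i>1$, and $(\ell-1,i,\omega)$ if $\ell>1$. A token without prerequisites is free. The prerequisites of $g$ are $(k,j,\omega)$ for $j=1,2,3$. Each prerequisite $v'$ is expressed by the inequality $3y_{v'}\ge\sum_vy_v$. Apply Lemma 1. Since $|V|$ and $\rho$ are $O(U^5)$, we get $N=O(U^8)$. Since $|V|\ge400$, at least 99% of the profiles consist of ordinary actions.

By induction, the last token of a chain in layer $\ell$ can be obtained with space $\ell$: keep the current token of the chain while obtaining its next input. So there is a derivation with space $k+2$, and part 1 follows from Lemma 1(b).

Now consider a derivation with space less than $P$. We claim that, from a time when no token of a chain in layer $\ell$ is held, at least $P^{\ell+1}$ steps are needed to obtain its last token. Call the starting time $\tau_0$, and let $\tau_i$ be the first later time at which the $i$-th token of the chain is held. These times increase strictly, which proves the claim for $\ell=1$.

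For $\ell>1$, split $1,\ldots,\omega$ into $P$ blocks of the form $\{a+1,\ldots,a+P\}$. At time $\tau_a$, some chain $(\ell-1,i)$ with $i$ in the block has no token held. Its last token is held at time $\tau_i-1$. By induction $\tau_{a+P}-\tau_a\ge P^\ell$, and summing over the blocks proves the claim.

If the derivation starts with at most two tokens, one of the three chains needed for $g$ is initially empty. By Lemma 1(c), a $(U,U)$-path from an ordinary profile needs at least $P^{k+1}/2\ge U^{k+1}\ge U^{K/6}$ periods to contain $e$. □

### Hardness of estimating the memory

We reduce from the following standard PSPACE-complete problem. Given circuits for a map $f:\{0,1\}^d\to\{0,1\}^d$ and a set $\mathrm{Acc}\subset\{0,1\}^d$, and given a point $s$, decide whether the orbit $s,f(s),f(f(s)),\ldots$ meets Acc.

We will represent a machine configuration by a large set of tokens. The difficulty is that players with spare memory can collect tokens from different times and assemble a configuration that never occurs. We therefore nest many copies of the machine, so that each act of assembly requires another one inside it.

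Fix a constant integer $\beta\ge1$, and put $c=8\beta+1$ and $r=4\beta+1$.

*The nested machine.* A *configuration* is a tuple $C=(C_1,\ldots,C_c)$ of points of $\{0,1\}^d$. It is *final* if all its components lie in Acc. Define a map $F$ as an odometer. If $\ell$ is the first index with $C_\ell\notin\mathrm{Acc}$, replace $C_\ell$ by $f(C_\ell)$ and all earlier components by $s$. If $C$ is final, replace all components by $s$. Let $C^\circ=(s,\ldots,s)$. In a Yes instance, the $F$-orbit of $C^\circ$ reaches a final configuration.

Take a circuit of NAND gates that computes, from $C$, both $F(C)$ and a bit indicating whether $C$ is final. Let $x\in\{0,1\}^R$ list the values of all its wires, including the inputs and outputs. For Boolean $x$, correctness of the gates is a system of linear inequalities. For example, $x_3=\mathrm{NAND}(x_1,x_2)$ is equivalent to $x_3\ge1-x_1$, $x_3\ge1-x_2$ and $x_3\le2-x_1-x_2$.

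*Tokens.* Choose a prime $q$ with $256\beta R<q\le512\beta R$. For $i\in\mathbb Z_q$, let $\gamma_i\in\{0,\ldots,q-1\}^R$ be the vector $(1,i,\ldots,i^{R-1})$ reduced modulo $q$. Any $R$ of these vectors are linearly independent modulo $q$, and hence over the reals.

For $\xi\in\mathbb R^d$, let $\phi_i(\xi)$ be the inner product of $\xi$ with the first $d$ coordinates of $\gamma_i$. Two distinct Boolean vectors have the same value of $\phi_i$ for fewer than $d$ indices $i$. Write $\phi_i(C)=(\phi_i(C_1),\ldots,\phi_i(C_c))$, and define the linear map
$$X_i(x)=\big(\phi_i(C),\ \gamma_i\cdot x\big),$$
where $C$ is the input part of $x$. For Boolean $x$, its value lies in the set of *symbols* $\Xi=\{0,\ldots,Rq\}^{c+1}$.

Put $Z=\binom qr$, $D=\lceil Z/q\rceil$ and $W=qD$, so that $Z\le W\le2Z$. There are two kinds of tokens.

- *State tokens* are triples $(i,j,a)$ with $i\in\mathbb Z_q$, $1\le j\le D$ and $a\in\{0,\ldots,Rq\}^c$. The *code* $E(C)$ of a configuration consists of the $W$ tokens $(i,j,\phi_i(C))$.
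- *Witness tokens* are pairs $(I,\xi)$, where $I\subset\mathbb Z_q$ has $r$ elements and $\xi\in\Xi^I$.

For fixed $\beta$, the number of tokens is polynomial. Call $C$ *present* in a set $S$ if $|E(C)\cap S|\ge W/2$.

The next lemma lets a single belief verify a property of a stored configuration, even when the memory holds several times as many tokens as are needed. It uses local distributions (Sherali and Adams [22]) and conditioning (Barak et al. [3]). Related arguments appear in Barto and Kozik [4] for short lists of local assignments, and in Bhattiprolu et al. [7] for rank-one matrices and codes.

**Lemma 2** *Let $\mathcal P$ be a system of linear inequalities in $x$ that includes the gate inequalities. Say that $C$ satisfies $\mathcal P$ if its wire vector does. One can construct in polynomial time an integer matrix $M$ with the following properties.*

*(i) If $C$ satisfies $\mathcal P$ and has wire vector $x$, then $My\ge0$ for the uniform distribution $y$ on $E(C)$ together with the $Z$ tokens $(I,(X_i(x))_{i\in I})$.*

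*(ii) If $|S|\le\beta W$ and $My\ge0$ for some $y\in\Delta(S)$, then some configuration that satisfies $\mathcal P$ is present in $S$.*

**Proof** We impose three groups of homogeneous linear conditions on the weights $y$.

(W1) For every $T\subset\mathbb Z_q$ with $|T|\le r$, the measure $y(I,\cdot)$ on $\Xi^I$ has the same marginal on $\Xi^T$ for all $I\supset T$. Denote this marginal by $y_T$.

(W2) The weight $y(i,j,a)$ equals the $y_{\{i\}}$-mass of the symbols whose first $c$ coordinates are $a$.

For the third group, fix $T$ with $|T|\le r-2$ and $\alpha\in\Xi^T$. Write $\bar\xi_i$ for the last coordinate of a symbol $\xi_i$. Summing over the assignments $\xi$ that extend $\alpha$, put
$$\lambda=y_T(\alpha),\qquad \mu_i=\sum_\xi y_{T\cup\{i\}}(\xi)\,\xi_i,\qquad \Sigma_{ij}=\sum_\xi y_{T\cup\{i,j\}}(\xi)\,\bar\xi_i\bar\xi_j .$$

(W3) For every such $(T,\alpha)$, there are a vector $\hat x$ and a matrix $\hat Q$ with
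$$\mu_i=X_i(\hat x),\qquad \Sigma_{ij}=\gamma_i^\top\hat Q\gamma_j\quad\text{for all }i,j,\qquad \operatorname{diag}\hat Q=\hat x,$$
and $\hat x$ satisfies $\mathcal P$ with its constant terms multiplied by $\lambda$.

The equations for any $R$ fixed indices determine $\hat x$ and $\hat Q$ as linear functions of $y$. Substituting them turns (W3) into a linear system in $y$ alone, of polynomial size. Clearing denominators gives $M$.

For (i), conditions (W1) and (W2) are immediate, and (W3) holds with $\hat x=\lambda x$ and $\hat Q=\lambda xx^\top$.

For (ii), note that $y_\emptyset>0$, since otherwise (W1) and (W2) give $y=0$. Let $\kappa(T)$ be the size of the support of $y_T$. It is nondecreasing in $T$, and its average over the $r$-element sets is at most $|S|/Z\le2\beta$.

Build a random $r$-element set by adding one random element at a time. Among the first $r-1=4\beta$ additions, one increases $\kappa$ by at most $1/2$ in expectation. Hence there is a set $T$ with $|T|\le r-2$ such that $\kappa(T\cup\{i\})=\kappa(T)$ for at least half of the indices $i\notin T$. Let $Y$ consist of these indices and those in $T$. Then $|Y|\ge q/2\ge R$.

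Fix $\alpha$ with $\lambda=y_T(\alpha)>0$. For each $i\in Y$, exactly one extension of $\alpha$ to $T\cup\{i\}$ has positive weight. Call its $i$-th symbol $\xi_i$. By (W1),
$$\mu_i=\lambda\xi_i,\qquad\Sigma_{ij}=\lambda\bar\xi_i\bar\xi_j\qquad(i,j\in Y).$$
Put $x=\hat x/\lambda$. Then $X_i(x)=\xi_i$ and $\gamma_i^\top(\hat Q/\lambda-xx^\top)\gamma_j=0$ for all $i,j\in Y$. The vectors $\gamma_i$ with $i\in Y$ span $\mathbb R^R$, so $\hat Q/\lambda=xx^\top$. Comparing diagonals shows that every coordinate of $x$ equals its square.

Thus $x$ is Boolean and satisfies $\mathcal P$. It is therefore the wire vector of a configuration $C$ that satisfies $\mathcal P$. For each $i\in Y$, condition (W2) gives positive weight to all $D$ tokens $(i,j,\phi_i(C))$. So $S$ contains at least $|Y|D\ge W/2$ tokens of $E(C)$. □

*The derivation system.* The witness tokens and the tokens of $E(C^\circ)$ are free. Any other state token $(i,j,a)$ receives the matrix of Lemma 2 for the gate inequalities together with $\phi_i(F(C))=a$. These equations are linear in the output wires. The goal receives the matrix for the gate inequalities together with the equation saying that $C$ is final.

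**Lemma 3** *In a Yes instance there is a derivation from $\emptyset$ with space at most $3W$. In a No instance there is no derivation with space at most $\beta W$ from any set of at most two tokens.*

**Proof** In a Yes instance, first place $E(C^\circ)$. While holding $E(C)$, place the $Z$ witness tokens of $C$. By Lemma 2(i), if $C$ is final then $g$ is derivable. Otherwise, place all of $E(F(C))$ and discard the rest. This uses space at most $2W+Z\le3W$ and ends at a final configuration.

Now take a No instance, and suppose that $S_0,\ldots,S_T$ is a derivation with space at most $\beta W$ and $|S_0|\le2$. By Lemma 2(ii), every state token that enters at a time $u$ belongs to $E(C')$ for some configuration $C'$, its *source*, of one of two kinds. Either $C'=C^\circ$, or $C'=F(C)$ with $C$ present in $S_{u-1}$.

Write $C_{\ge\ell}=(C_\ell,\ldots,C_c)$, and let $F_\ell$ be the odometer on these components. Put $\varepsilon=d/q<1/(256\beta)$. We record three facts.

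(F1) $F(C)_{\ge\ell}$ is either $C_{\ge\ell}$ or $F_\ell(C_{\ge\ell})$.

(F2) For $\ell<c$, the part $C_{\ge\ell+1}$ takes at most two values along any $F_\ell$-orbit. Indeed, when it changes, component $\ell$ is reset to $s$, and it never reaches Acc again.

(F3) Fix $C^*$ and a tuple $O\ne C^*_{\ge\ell}$. The codes of all configurations $C'$ with $C'_{\ge\ell}=O$ together contain at most $\varepsilon W$ tokens of $E(C^*)$. Indeed, $O$ differs from $C^*_{\ge\ell}$ in some component, and the two values of $\phi_i$ on that component agree for fewer than $d$ indices $i$.

Consider a time interval $[t_0,t_1]$. Its *seeds* are $C^\circ$ and the configurations with at least $W/8$ tokens in $S_{t_0}$. There are at most $16\beta$ seeds. Otherwise $16\beta$ configurations would each have $W/8$ tokens in $S_{t_0}$, and (F3) would give
$$|S_{t_0}|\ge2\beta W-\tbinom{16\beta}{2}\varepsilon W>\beta W.$$

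Let $\mathcal O_\ell$ be the union of the $F_\ell$-orbits of the tuples $C_{\ge\ell}$, taken over all seeds $C$. The interval *escapes at level $\ell$* if, at some time in it, a configuration with $C_{\ge\ell}\notin\mathcal O_\ell$ is present. By (F1), every source $C'$ of a token that enters after $t_0$ satisfies $C'_{\ge\ell}\in\mathcal O_\ell$, up to and including the first time of escape.

*Claim.* If $[t_0,t_1]$ escapes at level $\ell$, then for some $u\in[t_0,t_1]$ the set $S_u$ contains at least $\ell W/8$ tokens that were not held throughout $[t_0,u]$.

We use induction on $\ell$. Let $t$ be the first time of escape, and let $C^*$ be present at $t$ with $C^*_{\ge\ell}\notin\mathcal O_\ell$. Since $C^*$ is not a seed, more than $3W/8$ tokens of $E(C^*)\cap S_t$ lie outside $S_{t_0}$. This proves the claim for $\ell=1$.

For $\ell>1$, order these tokens by their last time of entry up to $t$. These times are distinct. Let $t'$ be the $\lceil W/8\rceil$-th of them. The first $\lceil W/8\rceil$ tokens are then held throughout $[t',t]$, and at least $W/8$ others enter during $(t',t]$.

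The source $C'$ of each of these later tokens has $C'_{\ge\ell}\in\mathcal O_\ell$, so $C'_{\ge\ell}\ne C^*_{\ge\ell}$. By (F3), the sources display at least $1/(8\varepsilon)>32\beta$ different values of $C'_{\ge\ell}$.

It follows that the interval $[t',t]$, with its own seeds, escapes at level $\ell-1$. If it did not, every one of these sources would have $C'_{\ge\ell-1}$ in one of at most $16\beta$ orbits of $F_{\ell-1}$. By (F2), there would be at most $32\beta$ values of $C'_{\ge\ell}$.

By induction, some $S_u$ with $u\in[t',t]$ contains at least $(\ell-1)W/8$ tokens that were not held throughout $[t',u]$. They are distinct from the $\lceil W/8\rceil$ tokens held throughout $[t',t]$, and those are not in $S_{t_0}$. Adding the two groups proves the claim.

Finally, apply the claim to $[0,T]$. Since $W/8>2$, the only seed is $C^\circ$. So $\mathcal O_c$ is the orbit of $s$, which avoids Acc. But $g$ is derivable from $S_T$, so by Lemma 2(ii) a final configuration is present in $S_T$. The interval therefore escapes at level $c$, and the space is at least $cW/8>\beta W$. This is a contradiction. □

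**Proof of Proposition 1** Construct the system above with $\beta=13\Gamma$. Put $K=6W+4$ and $U=K^\Gamma$, and apply Lemma 1. For fixed $\Gamma$ this takes polynomial time. We have $K\le N$ and $|V|\ge400$.

In a Yes instance, Lemma 3 and Lemma 1(b) with $p=3W$ show that the Hurkens process with memory $K$ learns the equilibrium.

In a No instance, suppose that a $(\Gamma K,K^\Gamma)$-path from an ordinary profile contains $e$. Since $\Gamma K\le U$, Lemma 1(c) gives a derivation from at most two tokens with space at most $2\Gamma K+1\le\beta W$. This contradicts Lemma 3. At least 99% of all profiles are ordinary. □

The gap grows because the two costs of nesting differ. Honest play stores all $c$ machines in the same $W$ tokens. Forging a configuration at one level requires holding $W/8$ tokens while forging at the level below, and these holdings add up.

## Concluding remarks

### Extensions

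The learning properties in Lemma 1 hold on an open set of bimatrix games around each constructed game. A sufficiently small perturbation cannot enlarge any of the finitely many sets $BR_i(X)$, so part (c) persists. Part (b) relies on strict best responses to finitely many beliefs. A unique and strict equilibrium also remains unique and strict. The size of the neighborhood depends on the game and may be exponentially small.

The proof of part (c) uses only that at most $2K$ actions are stored and that at most two justified actions are added per period. The lower bounds therefore survive sampling from memory and any policy for deciding what to forget. They also cover players who solve the game restricted to their stored actions and best respond to that solution. This includes the double oracle method of McMahan et al. [20] with a bounded pool of strategies.

### Practical impossibility and future directions

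Fujiwara-Greve and Nielsen [12] suggest random experimentation as a remedy, while noting that it conflicts with routine efficiency. Proposition 2 shows what is at stake. A player who chooses a uniformly random action with probability $\eta$ tries the equilibrium action within $N/\eta$ periods on average. Players who never experiment may need a number of periods exponential in a power of $N$, although their memory is sufficient. By Proposition 1, a designer cannot in general check efficiently whether it is sufficient, unless P = PSPACE.

Two questions remain. Our reduction is polynomial only for constant $\Gamma$, and we do not know whether the required memory is PSPACE-hard to approximate within a power of $N$. Lemma 2 also relies on beliefs that satisfy many linear conditions at once, so our argument does not give a multiplicative gap for the ordinary pebble game on graphs.
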